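# Inductive Bias and the Growth Function: A Counting Proof of the Version Space Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Haussler's analysis of inductive bias rests on one theorem: the probability that $m$ random examples leave some hypothesis of error greater than $\varepsilon$ in the version space is less than $2\Pi_H(2m)2^{-\varepsilon m/2}$, where $\Pi_H$ is the growth function of the hypothesis space. We prove this theorem, with the same constants and for all $m$, by computing one expectation. The proof needs no tail inequality, no random splitting of a double sample, and no separate case for small samples. We then derive from first principles Haussler's upper and lower sample complexity bounds for conjunctive, disjunctive, internal disjunctive, $k$-DNF and $k$-CNF concepts.

## Introduction

A learning algorithm that fits its training sample can be trusted on new instances only if its choice of hypothesis was constrained. Haussler [8] proposed measuring this constraint by the *growth function*, which counts the ways the available hypotheses can label a given number of instances. The result that ties this measure to learning performance is Theorem 3.3 of [8], which we take as the main theorem. The sample size guarantees for all the algorithms of that paper are deduced from it.

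The theorem is quoted in [8] from Blumer, Ehrenfeucht, Haussler and Warmuth [3], and descends from [9, 15]. The simplest earlier proofs we know use *double sampling*; a compact version appears in [12, Appendix A]. They have three steps.

1. Draw a second sample, and consider hypotheses that make no errors on the first sample and at least $\varepsilon m/2$ errors on the second.
2. Show that a bad hypothesis is likely to make this many errors. This takes Chebyshev's inequality, a Chernoff bound or a theorem on binomial medians. Small values of $\varepsilon m$ are usually treated separately.
3. Condition on the pooled sample, split it again at random, bound the chance that all the errors of a labeling fall in the second part, and sum over labelings.

We keep the extra examples, but draw only a few and ask the bad hypothesis to be wrong on *every one of them*. For $r$ extra examples this has probability at least $\varepsilon^r$, so step 2 disappears. The positions of the extra examples can then be read off from the labeling, so step 3 reduces to the definition of the growth function.

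The device of asking for errors on all held-out examples is not ours. The closest work is that of Hanneke and Kontorovich [7, Section 4] on support vector machines. They express the $r$th moment of the error within the training radius as an expected number of "deletion sets" divided by $\binom{m+r}{r}$, and pass to a tail bound with the same binomial estimate that we use. They count the deletion sets by a geometric and entropy argument. Related moment computations occur in [4], and the case $r=1$ is the familiar leave-one-out argument. Our contribution is to observe that the device applies to a whole version space, that the count then requires no work, and that the outcome is the main theorem at full strength. We know of no earlier derivation along these lines.

Section 1 gives definitions. Section 2 contains the entire proof of the main theorem. The remaining sections adapt known arguments, credited where they occur, to recover the other sample complexity results of [8]. Section 3 treats the Vapnik–Chervonenkis dimension, Section 4 the learning algorithms, and Section 5 the lower bounds.

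### Notation

Binary and natural logarithms are written $\log$ and $\ln$. An empty product equals 1.

## 1. Hypotheses and Samples

Fix an instance space $X$ with a probability distribution, a nonempty *hypothesis space* $H$ of subsets of $X$, and a *target concept* $c\subseteq X$, which need not belong to $H$. A *random example* is a random instance labeled according to $c$. The *error* of a hypothesis is the probability that it mislabels a random example.

The *version space* of a sample consists of the hypotheses in $H$ that label the whole sample correctly. It is *$\varepsilon$-exhausted* if none of them has error greater than $\varepsilon$. As in [8, footnote 4], we assume that the events under discussion are measurable.

The *growth function* $\Pi_H(N)$ is the largest number of distinct labelings that $H$ induces on a sequence of $N$ instances. We allow repeated instances, so $\Pi_H$ is defined for all $N$ and is nondecreasing. A set is *shattered* if $H$ induces all its labelings, and $\operatorname{VCdim}(H)$ is the supremum of the sizes of finite shattered sets.

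The *sample complexity* $S_C^L(\varepsilon,\delta)$ of an algorithm $L$ on a class $C$ is the least $m$ with the following property. For every target in $C$ and every distribution, $L$ turns $m$ independent random examples into a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$.

## 2. Counting Error Sets

**Theorem 2.1** ([8, Theorem 3.3]). *Let $m\ge1$ and $0<\varepsilon<1$. Let $p$ be the probability that the version space of $m$ independent random examples is not $\varepsilon$-exhausted. Then*

$$p<2\,\Pi_H(2m)\,2^{-\varepsilon m/2}.$$

**Proof.** Let $r\ge0$ be an integer, and draw $m+r$ independent examples. Call $T\subseteq\{1,\dots,m+r\}$ an *error set* if some hypothesis in $H$ mislabels exactly the examples with positions in $T$. Let $Z$ be the number of error sets of size $r$. Distinct error sets come from distinct labelings, so $Z\le\Pi_H(m+r)$.

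With probability $p$, some hypothesis of error greater than $\varepsilon$ is correct on the first $m$ examples. Given any such $m$ examples, fix one such hypothesis. It is wrong on all of the last $r$ examples with probability at least $\varepsilon^r$. So the last $r$ positions form an error set with probability at least $p\varepsilon^r$, and by symmetry so do any $r$ positions. Hence

$$p\,\varepsilon^r\binom{m+r}{r}\le \mathbf E Z\le\Pi_H(m+r).\tag{1}$$

Take $r=\lfloor\varepsilon m/2\rfloor$. Every factor in

$$\varepsilon^r\binom{m+r}{r}=\prod_{i=1}^r\frac{\varepsilon(m+i)}{i}\tag{2}$$

is then at least 2, so $p\le\Pi_H(m+r)\,2^{-r}<2\,\Pi_H(2m)\,2^{-\varepsilon m/2}$. □

Inequality (1) holds for every $r$, and our choice was made only to match the stated constants. If $\varepsilon m\ge1$ and we take $r=\lfloor\varepsilon m\rfloor$, then (2) is at least $r^r/r!\ge e^{r-1}/\sqrt r$. This gives

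$$p\le e^2\sqrt{\varepsilon m}\;\Pi_H(m+\lfloor\varepsilon m\rfloor)\,e^{-\varepsilon m},$$

which has the same exponent as the bound $|H|e^{-\varepsilon m}$ for finite spaces. Double sampling approaches this exponent by making the second sample much longer than the first (see [10]).

As an example, let $X=[0,1]$ with the uniform distribution, let $c$ be empty, and let $H$ consist of the intervals $[0,a)$. Almost surely the only error set of size $r$ is given by the $r$ smallest instances. Thus $Z=1$, although $\Pi_H(m+r)=m+r+1$. Section 4 uses a saving of this kind.

## 3. Sample Size and the Vapnik–Chervonenkis Dimension

We use the Sauer–Shelah lemma [14, 15] in a form that makes it easy to solve for $m$. The proof goes through Pajor's strengthening [13].

**Lemma 3.1.** *If $\operatorname{VCdim}(H)=d<\infty$ and $0<t\le1$, then $\Pi_H(N)\le t^{-d}e^{tN}$.*

**Proof.** We claim that every $F\subseteq\{0,1\}^N$ shatters at least $|F|$ sets of positions. This is clear for $N=0$. For $N>0$, split $F$ by its last coordinate into two families on the first $N-1$ positions. Then $F$ shatters each set that either family shatters, and it also shatters $T\cup\{N\}$ whenever both shatter $T$. The claim follows by induction.

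The labelings induced by $H$ shatter no set of more than $d$ positions. Hence

$$\Pi_H(N)\le\sum_{i\le d}\binom Ni\le t^{-d}(1+t)^N\le t^{-d}e^{tN}.\qquad\square$$

**Corollary 3.2.** *Let $0<\varepsilon,\delta<1$ and $\operatorname{VCdim}(H)=d<\infty$. The version space is $\varepsilon$-exhausted with probability at least $1-\delta$ whenever*

$$m\ge\bigl(4\log(2/\delta)+4d\log(13/\varepsilon)\bigr)/\varepsilon.$$

**Proof.** Take $t=\varepsilon/13$. Since $e^{2/13}<2^{1/4}$, Theorem 2.1 gives $p<2(13/\varepsilon)^d\,2^{-\varepsilon m/4}\le\delta$. □

This is [8, Corollary 3.5] with $4d$ in place of $8d$. Every member of an $\varepsilon$-exhausted version space has error at most $\varepsilon$, and an empty version space shows that $c\notin H$. So the guarantee for consistent algorithms in [8, Theorem 4.4] follows. Likewise, [8, Theorem 5.5] is Theorem 2.1 applied to the set of hypotheses that an algorithm can return on $m$ examples.

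## 4. The Performance of the Classical and Greedy Algorithms

Now let $X$ be the product of the value sets of $n$ attributes, each with at least two values. The values of an attribute are either linearly ordered or are the leaves of a tree. An *atom* restricts one attribute to an interval, or to the leaves below one node. Ordering the leaves from left to right makes every atom an interval.

A *compound atom* is a disjunction of atoms on one attribute, and an *internal disjunctive* concept is a conjunction of compound atoms. A *$k$-DNF* concept is a disjunction of *terms*, each a conjunction of at most $k$ atoms. Dually, a *$k$-CNF* concept is a conjunction of *clauses*. Empty conjunctions and disjunctions are allowed. On a sample with no positive example, a case set aside in [8], all algorithms return the empty concept.

The *classical algorithm* finds, for each attribute, the smallest atom containing all positive examples, and returns the conjunction of these atoms. Among any $2n+1$ instances we can choose at most $2n$ that attain the minimum and maximum of every attribute. A conjunction containing these contains the rest. Thus conjunctions have dimension at most $2n$, as noted in [8], and Corollary 3.2 gives [8, Corollary 4.5].

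For conjunctive targets, (1) also removes the factor $\log(1/\varepsilon)$. This order of sample size is known from [1], and sets of misclassified examples are counted for the same purpose in [2].

**Theorem 4.1.** *If $L$ is the classical algorithm and $C$ is the class of all conjunctions, then for $0<\varepsilon,\delta<1$,*

$$S_C^L(\varepsilon,\delta)\le\bigl\lceil(8n+4\log(1/\delta))/\varepsilon\bigr\rceil.$$

**Proof.** Let $H$ consist of the empty concept and the conjunctions contained in the target. The output of $L$ lies in the version space of $H$, and a member of $H$ errs exactly on the positive examples that it excludes.

Given $m+r$ examples, list the positions of the positive ones in increasing and in decreasing order of each attribute. Every error set is a union of initial segments of these $2n$ lists. Fix such a representation, and let $a_j$ count the positions in the $j$th segment that lie in no earlier segment. These positions are the first $a_j$ entries of list $j$ once the earlier segments are struck out. So $(a_1,\dots,a_{2n})$ determines the error set, and

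$$Z\le\binom{r+2n-1}{r}\le2^{r+2n-1}.$$

For $r=\lfloor\varepsilon m/4\rfloor$, the product (2) is at least $4^r$. By (1), $p\le2^{2n-1-r}<2^{2n-\varepsilon m/4}$, which is at most $\delta$ at the stated sample size. □

The *greedy algorithms* of [8] learn five classes, which we call the *short classes*:

- conjunctions, disjunctions and internal disjunctive concepts with at most $s$ atoms in all, for which we put $k=1$;
- $k$-DNF concepts with at most $s$ terms, and $k$-CNF concepts with at most $s$ clauses.

Each algorithm builds a conjunction or a disjunction of *blocks*, namely atoms, compound atoms, clauses or terms. A compound atom costs its number of atoms, and any other block costs 1. In a conjunction, a block is *admissible* if it contains every positive example, and it *covers* the negative examples that it excludes. In a disjunction, a block is admissible if it excludes every negative example, and it covers the positive examples that it contains.

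While examples remain to be covered, the algorithm adds an admissible block that covers the most of them per unit cost. We need no further details of its implementation.

**Theorem 4.2.** *There is an absolute constant $c_1$ such that, for each short class $C$, its greedy algorithm $L$, and $0<\varepsilon,\delta\le\frac12$,*

$$S_C^L(\varepsilon,\delta)\le c_1\bigl(\log(1/\delta)+ks(\log(ksn/\varepsilon))^2\bigr)/\varepsilon.$$

**Proof.** We follow the plan of [8], beginning with the set cover estimate of [5]. The blocks of the target form an admissible cover of cost at most $s$. So when $u$ examples remain, some admissible block covers at least $u/s$ of them per unit cost. If the chosen block covers $g$ of them, it costs at most

$$\frac{sg}{u}\le s\Bigl(\frac1u+\frac1{u-1}+\dots+\frac1{u-g+1}\Bigr).$$

Summing, the total cost is at most $s(1+\ln m)$. Put $w=ks$. The output is consistent and has at most $t=\lfloor w(1+\ln m)\rfloor$ atoms.

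Let $H$ consist of the two constant concepts and all formulas with at most $t$ atoms of the relevant form: conjunctions of disjunctions, or the reverse. On $N\ge2$ instances, atoms induce at most $n(1+N(N+1)/2)\le nN^2$ labelings. By repeating an atom, a nonconstant formula can be written with exactly $t$ atoms and $t-1$ connectives. Therefore $\Pi_H(N)\le2+2^{t-1}(nN^2)^t\le(2nN^2)^t$, and

$$\log\Pi_H(2m)\le w(1+\ln m)\log(8nm^2)\le3w(\log(2nm))^2.\tag{3}$$

Let $\lambda=\log(2wn/\varepsilon)\ge1$ and $m_0=2^{12}w\lambda^2/\varepsilon$. Then $\log(2nm_0)=12+\lambda+2\log\lambda\le15\lambda$. So at $m=m_0$ the right side of (3) is at most $675w\lambda^2\le\varepsilon m_0/4$. It remains at most $\varepsilon m/4$ for $m\ge m_0$, because $(\log(2nm))^2/m$ is decreasing there.

For such $m$, Theorem 2.1 gives $p<2\cdot2^{-\varepsilon m/4}$. Thus any $m\ge\max\{m_0,\,4\log(2/\delta)/\varepsilon\}$ suffices. Finally, $\lambda\le2\log(wn/\varepsilon)$ and $\log(2/\delta)\le2\log(1/\delta)$. □

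## 5. Lower Bounds on Sample Complexity

To show that these algorithms are nearly optimal we need two lemmas. The first is due to Ehrenfeucht, Haussler, Kearns and Valiant [6], and we give a standard averaging proof.

**Lemma 5.1.** *Suppose that $C$ shatters $d$ instances and contains two concepts that agree on one instance and disagree on another. Then for every algorithm $L$ and $0<\varepsilon,\delta<\frac18$,*

$$S_C^L(\varepsilon,\delta)\ge\bigl(d+\log(1/\delta)\bigr)/(24\varepsilon).$$

**Proof.** Suppose that $m$ examples suffice. Put mass $1-2\varepsilon$ on the instance where the two concepts agree and $2\varepsilon$ on the one where they disagree. The latter goes unseen with probability $(1-2\varepsilon)^m\ge2^{-4\varepsilon m}$. In that event, for one of the two targets, $L$ mislabels it with probability at least $\frac12$. Hence

$$4\varepsilon m\ge\log(1/\delta)-1,\qquad\text{and so}\qquad4\varepsilon m\ge2.\tag{4}$$

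If $d\ge2$, spread mass $8\varepsilon$ evenly over $d-1$ of the shattered instances and put the rest on the last one. Choose the target so that its $d$ labels are uniformly random. Let $W$ be the mass that $L$ mislabels among the first $d-1$ instances. An unseen instance is mislabeled with probability $\frac12$, and $W\le8\varepsilon$ always. Therefore

$$4\varepsilon\Bigl(1-\frac{8\varepsilon m}{d-1}\Bigr)\le\mathbf EW\le\varepsilon+8\varepsilon\delta<2\varepsilon.$$

Thus $16\varepsilon m\ge d-1$, which also holds for $d\le1$. Add this to the two inequalities in (4). □

The second lemma uses Littlestone's construction [11]. We allow groups of unequal size so that the logarithm need not be rounded down.

**Lemma 5.2.** *The class of all conjunctions has dimension at least $n$. If $1\le k\le n$ and $1\le s\le\binom nk$, each short class has dimension at least $\frac14ks\log\bigl(n/(ks^{1/k})\bigr)$.*

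**Proof.** Restrict each attribute to two values, called 0 and 1. Complementation then exchanges $k$-DNF and $k$-CNF. Disjunctions are 1-DNF, and conjunctions are both 1-CNF and internal disjunctive. So it suffices to bound the dimension $d$ of $k$-DNF with at most $s$ terms.

Any $s$ distinct instances with exactly $k$ ones are shattered, since the term that tests the ones of such an instance rejects the others. Hence $d\ge s$. Taking $k=1$ and $s=n$ proves the first assertion.

For the second, let $y=ks^{1/k}$. We may assume $y<n$. Put $M=\lceil y\rceil$, so that $k\le M\le n$ and $\binom Mk\ge(M/k)^k\ge s$. Choose disjoint groups of attributes $G_1,\dots,G_M$, of sizes $2^{b_1},\dots,2^{b_M}$, as follows.

- If $n\ge2M$, take every $b_j=\lfloor\log(n/M)\rfloor$.
- Otherwise take $n-M$ pairs and $2M-n$ singletons. The mean of the $b_j$ is then $n/M-1\ge\ln(n/M)$.

In both cases the mean $b$ of the $b_j$ is at least $\frac12\log(n/M)$. Index the attributes of $G_j$ by the binary strings of length $b_j$. Give each $k$-element set $K\subseteq\{1,\dots,M\}$ the weight $\sum_{j\in K}b_j$, and select the $s$ heaviest sets. Their total weight is at least $skb$.

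For each selected $K$, each $j\in K$ and each $1\le i\le b_j$, define an instance $x(K,j,i)$. Each attribute of $G_j$ takes the $i$th bit of its own index, the other groups of $K$ are all 1, and everything else is 0.

Now form one term for each selected $K$, requiring the value 1 of one attribute in each group of $K$. This term rejects the instances belonging to every other selected set. Its value on $x(K,j,i)$ is the $i$th bit of the index of its attribute in $G_j$. These bits can be chosen freely, so the instances are shattered, and $d\ge\frac12ks\log(n/M)$.

Finally, $M/y\le1+1/k$ gives $k\log(M/y)<2$. Hence $ks\log(n/y)\le2d+2s\le4d$. □

**Corollary 5.3.** *Let $L$ be any algorithm and $0<\varepsilon,\delta<\frac18$. For the class of all conjunctions,*

$$S_C^L(\varepsilon,\delta)\ge\bigl(n+\log(1/\delta)\bigr)/(24\varepsilon).$$

*For each short class with $k\le n$ and $s\le\binom nk$,*

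$$S_C^L(\varepsilon,\delta)\ge\Bigl(\log(1/\delta)+ks\log\frac{n}{ks^{1/k}}\Bigr)\Big/(96\varepsilon).$$

**Proof.** Each class contains a constant concept and a nonconstant atom, so Lemmas 5.1 and 5.2 apply. □

Together with Theorems 4.1 and 4.2, this proves both sides of Corollaries 4.8, 5.7, 6.1 and 7.2 of [8].

## 6. Conclusion

The link between bias and learning performance comes down to inequality (1). If bad hypotheses often survive $m$ examples, then a slightly longer sample has many error sets on average, and a small growth function forbids this. The inequality gives the main theorem with its original constants, and elementary counting then gives the sample size guarantees for the algorithms of [8]. We have not revisited the running time and NP-hardness results of that paper.

Two questions remain. First, our proof requires exact consistency with the sample. Is there an equally short count when some examples are mislabeled? Second, counting only the error sets of size $r$ saved a logarithmic factor for the classical algorithm. We do not know whether it can do the same for the greedy algorithms.

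## REFERENCES

1. Auer, P., Long, P.M. and Srinivasan, A., Approximating hyper-rectangles: Learning and pseudorandom sets, *J. Comput. Syst. Sci.* **57** (1998) 376–388.
2. Auer, P. and Ortner, R., A new PAC bound for intersection-closed concept classes, *Machine Learning* **66** (2007) 151–163.
3. Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M., Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* **36** (1989) 929–965.
4. Campi, M.C. and Garatti, S., The exact feasibility of randomized solutions of uncertain convex programs, *SIAM J. Optim.* **19** (2008) 1211–1230.
5. Chvátal, V., A greedy heuristic for the set-covering problem, *Math. Oper. Res.* **4** (1979) 233–235.
6. Ehrenfeucht, A., Haussler, D., Kearns, M. and Valiant, L.G., A general lower bound on the number of examples needed for learning, *Inf. Comput.* **82** (1989) 247–261.
7. Hanneke, S. and Kontorovich, A., Sharp margin-based generalization bounds for realizable SVM, arXiv:2609.17845 (2026).
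8. Haussler, D., Quantifying inductive bias: AI learning algorithms and Valiant's learning framework, *Artificial Intelligence* **36** (1988) 177–221.
9. Haussler, D. and Welzl, E., Epsilon-nets and simplex range queries, *Discrete Comput. Geom.* **2** (1987) 127–151.
10. Komlós, J., Pach, J. and Woeginger, G., Almost tight bounds for ε-nets, *Discrete Comput. Geom.* **7** (1992) 163–173.
11. Littlestone, N., Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning* **2** (1988) 285–318.
12. Moran, S., Shpilka, A., Wigderson, A. and Yehudayoff, A., Teaching and compressing for low VC-dimension, arXiv:1502.06187 (2015).
13. Pajor, A., *Sous-espaces $\ell_1^n$ des espaces de Banach* (Hermann, Paris, 1985).
14. Sauer, N., On the density of families of sets, *J. Combin. Theory Ser. A* **13** (1972) 145–147.
15. Vapnik, V.N. and Chervonenkis, A.Ya., On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* **16** (1971) 264–280.
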